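# A SPECTRAL CRITERION, SHARP UP TO CONSTANTS, FOR TRACKING A RANDOMLY WALKING MINIMUM ON THE LINE AND IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M=-f$ be a known function on $R^k$, not almost everywhere zero, with $0\le f(x)\le\min(\sigma,a/\|x\|)$. Let $\theta_n$ be a Gaussian random walk with step covariance $q^2I$, plus a known trend. At time $n$ one chooses a point $X_n$ and observes $M(X_n-\theta_n)$ in Gaussian noise of variance $\sigma^2$. No convexity, smoothness or symmetry is assumed.

For $k\le2$ we show that a finite long-run mean square error can be achieved if the operator $Cq\sigma\sqrt{-\Delta}+M$ has a negative eigenvalue, where $C$ is an absolute constant. It cannot be achieved if $\frac16q\sigma\sqrt{-\Delta}+M$ has none. On the line it follows that every such minimum can be tracked at every noise level. If also $\int f<\infty$, the logarithm of the best error is of exact order $q\sigma/\int f$ as $\sigma\to\infty$. For $k\ge3$, if $\|x\|f(x)$ has a limit at infinity, that limit is the critical value of $q\sigma$ up to factors depending on $k$.

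## 1. INTRODUCTION

Dupač [5] adapted stochastic approximation, including the Kiefer–Wolfowitz method [11], to an optimum that moves. Uosaki [17] and Sorour [15] allowed nonlinear laws of motion

$$\theta_{n+1}=g_n(\theta_n)+v_n, \tag{1.1}$$

and also obtained bounded errors for random trends. Sorour [16], our starting point, studies convergence of the dynamic Kiefer–Wolfowitz procedure when $\sum\|v_n\|<\infty$. He bounds the radial slope from below only on compact annuli around the minimum. His regression function may therefore be a well that flattens at infinity, such as a response curve or an antenna pattern.

This suggests a question. **Which wells can still be followed when the $v_n$ are random and do not die out?** The tracking bounds known to us for persistent drift, for example [2], [18], rest on a restoring force at large distances or on a bounded domain. Here neither is available, and a minimum that has been lost must be found again while it diffuses away.

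The closest work we know concerns paths hidden in noise. Arias-Castro, Candès, Helgason and Zeitouni [1] and Berger and Peres [3] find detection thresholds. McCulloch and Nahum [12] study transitions in Bayesian tracking by renormalization and simulation. In those models a whole noisy field is observed. Kaspi, Shayevitz and Javidi [10] treat adaptive search for a target of constant velocity on a circle.

We take $g_n$ to be a known translation and take the drift and noise to be Gaussian. The well is as in the abstract. Put

$$\Lambda_r=(r^{-2}-\Delta)^{1/2},\qquad b(r)=\sup_{\psi\ne0}\frac{\int f\psi^2}{\langle\psi,\Lambda_r\psi\rangle},\qquad b=\sup_{r>0}b(r). \tag{1.2}$$

The function $b(r)$ is nondecreasing. We have $b>h$ exactly when $h\sqrt{-\Delta}+M$ has a negative eigenvalue. Let $\mathcal E$ be the least long-run mean square error over all procedures. Our main result is that, for $r\ge q$,

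$$b(r)\le q\sigma/6\ \Longrightarrow\ \mathcal E\ge c\,r^2\qquad(\text{all }k),$$

$$b(r)>C_*q\sigma\ \Longrightarrow\ \mathcal E\le C r^2\qquad(k\le2).$$

Here $c$ depends only on $k$, $C_*$ is absolute, and $C$ depends only on $a/(q\sigma)$. We do not determine the exact critical constant, and we do not treat nonlinear $g_n$.

The main step is to show that feedback can add up, over many scales, signals that are too weak at each single scale. We nest the rule "stay after a success, move after a failure" of Robbins [14]. The mean signal then obeys a quadratic recursion resembling Fujita's equation [6], and this recursion can stay small only if $b(r)$ is small. Links between nonlinear inequalities and weighted norm inequalities are known from Kalton and Verbitsky [9]. Our telescoping argument is borrowed from the Bellman function proof of the Carleson embedding theorem [13]. The result on the line was suggested by marginal relevance in pinning models [7]. We also use second moments under pure noise, as in [1], and zooming, as in [4].

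Sections 2 and 3 give the procedure and the conditions. Section 4 proves the lower bound. Section 5 proves the upper bound and draws the consequences for the line and the plane. Section 6 treats $k\ge3$.

## 2. DESCRIPTION OF THE PROCEDURE

Let $M_n(x)=M(x-\theta_n)$, where $\theta_n$ satisfies (1.1). If $M$ is least at the origin, then $\theta_n$ is the minimum of $M_n$. A *procedure* chooses $X_n$ from the earlier observations and an independent randomization. It then observes

$$Y_n=M_n(X_n)-\sigma\xi_n .$$

Define

$$\mathcal E=\inf_{\text{procedures}}\ \limsup_{n\to\infty}\frac1n\sum_{t\le n}E\|X_t-\theta_t\|^2 .$$

Subtract the known translations, and replace $f(x)$ by $f(qx)/\sigma$. This changes $a$, $b(r)$, $\mathcal E$ into $a/(q\sigma)$, $b(qr)/(q\sigma)$, $\mathcal E/q^2$. In constructions and in proofs of theorems we may therefore take $g_n(x)=x$ and $q=\sigma=1$. The observations become

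$$Z_n=-Y_n=f(X_n-\theta_n)+\xi_n. \tag{2.1}$$

Our procedure for $k\le2$ has three layers. Its constants $\rho,L,T_0,B,d,s_0$ are specified in Section 3.

**Probes.** Let $\ell_j=d^j$ and $\varphi(s)=\frac12+\frac14\tanh s$. Let $\kappa_j$ be the probability density proportional to $\exp(-\|u\|/(L\ell_j))$. A probe of level $j$ with centre $x$ makes $\ell_j^2$ consecutive observations and returns their sum $S$.

A probe of level $0$ observes once, at $x+U$ with $U\sim\kappa_0$. A probe of level $j+1$ consists of $d^2/2$ rounds, each of the following form.

1. Draw fresh independent $U,U'\sim\kappa_{j+1}$.
2. Run a probe of level $j$ at $x+U$, obtaining $S$.
3. Run a second probe of level $j$. Its centre is $x+U$ with probability $\varphi(S/\ell_j)$, and $x+U'$ otherwise.

**Tests.** Fix a level $j$ and write $\ell=\ell_j$. For tests and for the recursion below, lengths are measured in units of $\ell$, and time in *periods* of $\ell^2$ observations. In these units $\theta$ makes a standard Gaussian step in each period. Let $T_i=T_0^{5^i}$. Let $U_s$ denote a fresh uniform point of the ball of radius $2\rho\sqrt s$ about the origin.

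The test $D_0(x)$ runs a probe of level $j$ at $x$. It accepts if $S\ge B\ell/32$.

With $T=T_i$, the test $D_{i+1}(x)$ first runs $D_i(x)$, and rejects if that test rejects. Otherwise it does the following for $s=T^3,\dots,T^4-1$.

- If more than $4s$ periods have passed since $D_{i+1}(x)$ began, it stops and accepts.
- If not, it runs $D_i(x+U_s)$.

If it reaches the end, it accepts exactly when at least $20$ of these further runs accepted.

**Recursion.** The state is a pair $(x,s)$, initially $(0,s_0)$. One *trial* runs $D_i(x+U_s)$, where $i$ is the largest index with $T_i\le s^{1/20}$. The new state is

$$\begin{cases}(x+U_s,\ \lceil s/2\rceil)&\text{if the test accepts and } s\ge2s_0,\\ (x,\ s+1)&\text{otherwise.}\end{cases} \tag{2.2}$$

**Remark.** The procedure depends on $f$ only through $a$ and the integer $j$. It does not use $\theta_1$.

We write $H_t$ for convolution with the $N(0,tI)$ law. The symbols $P_\varnothing,E_\varnothing$ refer to observations with $f$ replaced by $0$. Unless stated otherwise, $c$, $C$ and the constants implied by $\asymp$ are positive and depend only on $k$.

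## 3. CONDITIONS

*Conditions on the regression function*

**M1.** $M=-f$, where $f$ is bounded, measurable, not almost everywhere zero, and $0\le f(x)\le a/\|x\|$.

**M2.** $f\le\sigma$.

*Conditions on the motion and the noise*

**G1.** Each $g_n$ is a known translation, and $\theta_1$ is nonrandom.

**G2.** The variables $v_n\sim N(0,q^2I)$ and $\xi_n\sim N(0,1)$ are all independent, and $q,\sigma>0$.

*Condition on the constants of the procedure*

**A1.** The numbers $\rho,L,T_0,B,d,s_0$ are chosen in this order, each large enough in terms of its predecessors. Here $T_0$ is a power of $2$, $d\ge4$ is even, and $s_0$ is an integer. Only $s_0$ depends on the problem, through an upper bound for $a/(q\sigma)$.

## 4. LOWER BOUND FOR THE ASYMPTOTIC ERROR

The identity $\Lambda_r^{-1}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t/r^2}H_{2t}\,dt$ shows that $\Lambda_r^{-1}$ has a kernel of the form $r^{1-k}\Phi(\|x-y\|/r)$. The function $\Phi$ depends only on $k$. It is positive and decreasing, and $\Phi(0+)=\infty$.

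**Theorem 4.1.** Let $k\ge1$ and let M1, M2, G1, G2 hold. Suppose $r\ge q$ and $b(r)\le q\sigma/6$. Then for every procedure, every estimate $\hat\theta_n$ based on its first $n$ observations, and every $\varepsilon>0$,

$$\limsup_{n\to\infty}P(\|\hat\theta_n-\theta_n\|\le\varepsilon r)\le C\,\Phi(2\varepsilon)^{-1/2}. \tag{4.1}$$

In particular $\mathcal E\ge cr^2$. If $b\le q\sigma/6$, then $\|\hat\theta_n-\theta_n\|\to\infty$ in probability.

**Proof.** Condition on the randomization. Let $\mu_n$, $n\ge2$, be the conditional density of $\theta_n$ given $\mathcal F_n=\sigma(Z_1,\dots,Z_n)$. Put

$$\mu=\mu_{n-1},\qquad\nu=H_1\mu,\qquad h(y)=f(X_n-y),\qquad\lambda=e^{hZ_n-h^2/2}.$$

Then $\mu_n=\nu\lambda/\int\nu\lambda$. The conditional law of $Z_n$ has density $\int\nu\lambda$ with respect to $N(0,1)$. Hence for any norm $|\cdot|$,

$$E(|\mu_n|\mid\mathcal F_{n-1})=E_\varnothing|\nu\lambda|, \tag{4.2}$$

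where the right side averages only over $Z_n\sim N(0,1)$.

Let $m=1/r\le1$, $Q(\mu)=\langle\mu,\Lambda_r^{-1}\mu\rangle$, and

$$\delta=Q(\mu)-Q(\nu)=(2\pi)^{-k}\int\frac{(1-e^{-\|\omega\|^2})\,|\hat\mu(\omega)|^2}{(m^2+\|\omega\|^2)^{1/2}}\,d\omega .$$

Since $te^{-t}\le1-e^{-t}$, we have $\langle\nu,\Lambda_r\nu\rangle\le\delta+m^2Q(\mu)$. Keeping only the frequencies $\|\omega\|\ge m$, and using $|\hat\mu|\le1$, we also get

$$\delta\ge\tfrac12m^2\big(Q(\mu)-C_0m^{k-1}\big). \tag{4.3}$$

By M2,

$$E_\varnothing\lambda(y)\lambda(z)=e^{h(y)h(z)}\le1+2h(y)h(z).$$

The kernel of $Q$ is positive, so $E_\varnothing Q(\nu\lambda)\le Q(\nu)+2Q(h\nu)$. By (1.2), the operator $\Lambda_r^{-1/2}h\Lambda_r^{-1/2}$ has norm $b(r)\le1/6$. Thus $Q(h\nu)\le\langle\nu,\Lambda_r\nu\rangle/36$, and

$$E_\varnothing Q(\nu\lambda)\le Q(\mu)-\tfrac{17}{18}\delta+\tfrac1{18}m^2Q(\mu).$$

The right side is always at most $(1+m^2/18)Q(\mu)$. By (4.3), it is at most $(1-m^2/8)Q(\mu)$ when $Q(\mu)\ge2C_0m^{k-1}$.

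Put $y_n=Q(\mu_n)^{1/2}$. In both cases (4.2) and Jensen's inequality give

$$E(y_n\mid\mathcal F_{n-1})\le(1-m^2/16)\,y_{n-1}+Cm^2m^{(k-1)/2}.$$

Also $Ey_2<\infty$, because $\theta_2$ has a Gaussian density. Therefore $\limsup Ey_n\le Cm^{(k-1)/2}$.

Every ball $A$ of radius $\varepsilon r$ satisfies $\mu_n(A)^2m^{k-1}\Phi(2\varepsilon)\le y_n^2$. This proves (4.1). Choose $\varepsilon$ so that the right side of (4.1) is at most $1/2$, and take $\hat\theta_n=X_n$. This gives $\mathcal E\ge cr^2$. For the last assertion, let $r\to\infty$ with $\varepsilon r$ fixed. ∎

## 5. ASYMPTOTIC ERROR OF THE PROCEDURE

**Theorem 5.1.** There is an absolute constant $C_*$ with the following property. Let $k\le2$ and let M1, M2, G1, G2 hold. Suppose $r\ge q$ and $b(r)>C_*q\sigma$. Then, with constants as in A1 and a suitable level $j$, the procedure of Section 2 satisfies

$$\limsup_{n\to\infty}\frac1n\sum_{t\le n}E\|X_t-\theta_t\|^2\le Cr^2 .$$

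The constant $C$ depends only on an upper bound for $a/(q\sigma)$.

The proof uses four lemmas. The first two hold in every dimension, and their constants do not depend on $L\ge1$, $B\ge1$ or $d\ge4$.

For a probe of level $j$, let $z$ be its centre minus the position of $\theta$ when it starts. Write $S=R+N$, where $R\ge0$ is the sum of the values of $f$ and $N$ is the sum of the noises. Let $W$ be the displacement of $\theta$ during the probe.

The vector $\Gamma=(W,N)$ has law $N(0,\ell_j^2I)$ and is independent of the randomization, although $R$ depends on both. Define

$$F_j(z)=\ell_j^{-2}E_zR,\qquad\bar F_j=\kappa_{j+1}*F_j,\qquad\beta_j=\max\Big(1,\ \max_{i\le j}\ \ell_i\sup F_i\Big).$$

Let $2\ell_j^2\tilde F_j(z)$ be the mean sum of the values of $f$ in one round of a probe of level $j+1$, when that round starts at relative position $z$. All these functions are positive, and

$$F_{j+1}=\frac2{d^2}\sum_{0\le i<d^2/2}H_{2i\ell_j^2}\tilde F_j . \tag{5.1}$$

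**Lemma 5.2.** There is $K=K(k)\ge1$ such that, for all $j,z,w$:

(a) $F_j(z+w)\le e^{2\|w\|/(L\ell_j)}F_j(z)$;

(b) $\tilde F_j\asymp\bar F_j\asymp F_{j+1}$;

(c) $E_z(Re^{\|\Gamma\|/\ell_j})\le KE_zR$;

(d) $E_zR^2\le K\beta_j\ell_jE_zR$.

**Proof.** A round depends on $z$ only through $(z+U,z+U')$. A shift by $w$ changes the density of this pair by a factor of at most $e^{2\|w\|/(L\ell_{j+1})}$. With (5.1) and $F_0=\kappa_0*f$, this proves (a).

We shall use the following elementary fact:

$$\text{if }\log u\text{ is }(2/\ell)\text{-Lipschitz and }t\le\ell^2,\text{ then }H_tu\asymp u. \tag{5.2}$$

The second probe of a round is centred at $x+U$ or at $x+U'$. Hence $\bar F_j\le2\tilde F_j\le\bar F_j+2H_{\ell_j^2}\bar F_j$. Now (b) follows from (5.1) and (5.2).

We prove (c) and (d) by induction. At level $0$ they hold for large $K$, because $R\le1$ and $R$ is independent of $\Gamma$.

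Consider one of the $d^2$ subprobes of a probe of level $j+1$, with variables $R',\Gamma'$. Split $\Gamma=\Gamma_-+\Gamma'+\Gamma_+$ into the parts before, during and after it. Jensen's inequality, under the law weighted by $R'$, gives

$$E\big(R'e^{\|\Gamma'\|/\ell_{j+1}}\mid\text{past}\big)\le K^{1/d}\ell_j^2\big(F_j(z+U-W_-)+F_j(z+U'-W_-)\big).$$

The vector $\Gamma_+$ is independent of all that precedes it, and $U,U'$ are independent of $\Gamma_-$. Thus

$$E_z\big(R'e^{\|\Gamma\|/\ell_{j+1}}\big)\le CK^{1/2}\ell_j^2\,E\big(\bar F_j(z-W_-)e^{\|\Gamma_-\|/\ell_{j+1}}\big)\le CK^{1/2}\ell_j^2\bar F_j(z).$$

Sum over the subprobes and use (b). The left side of (c) at level $j+1$ is then at most $CK^{1/2}E_zR$. This proves (c) when $K\ge C^2$.

For (d), expand $R^2$ over rounds. The square of one round's contribution is at most twice the sum of the squares for its two subprobes. In a product of two different rounds, condition on the start of the later one. This gives

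$$E_zR^2\le\big(2K\beta_j\ell_j+2\ell_{j+1}^2\sup\tilde F_j\big)E_zR\le(K/2+C)\,\beta_{j+1}\ell_{j+1}E_zR .$$

So (d) holds when $K\ge2C$. ∎

The next lemma connects the probes with the operator.

**Lemma 5.3.** There are $C_1,C_2$ such that, if $d\ge C_1B$ and $\beta_J\le B$, then $b(\ell_J)\le C_2BLd$.

**Proof.** *A quadratic recursion.* Let $j\le J$. For a probe of level $j$ put

$$\delta=\varphi(S/\ell_j)-\varphi(N/\ell_j),\qquad\text{so that}\qquad0\le\delta\le R/\ell_j .$$

In the first probe of a round, $N$ is independent of $(U,W)$, and $E\varphi(N/\ell_j)=1/2$. Therefore

$$2\tilde F_j(z)=(I+H_{\ell_j^2})\bar F_j(z)+E\big(\delta F_j(z+U-W)\big)-E\big(\delta\bar F_j(z-W)\big). \tag{5.3}$$

Since $\bar F_j(z-W)\le\bar F_j(z)e^{\|W\|/\ell_j}$, Lemma 5.2(c) bounds the last expectation by $K\ell_j\bar F_j(z)^2$.

For the other expectation, condition on $y=z+U$. Consider the event

$$A=\{R\le4KB\ell_j,\ \ e^{\|\Gamma\|/\ell_j}\le4K\}.$$

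Markov's inequality under the law weighted by $R$, with Lemma 5.2(c) and (d), gives $E_y(R1_A)\ge\frac12E_yR$. On $A$ we have

$$\delta\ge c\min(1,R/\ell_j)\ge\frac{c'R}{B\ell_j},\qquad F_j(y-W)\ge cF_j(y).$$

Thus $E_y(\delta F_j(y-W))\ge(c/B)\ell_jF_j(y)^2$. So (5.3) yields

$$\tilde F_j\ge\tfrac12(I+H_{\ell_j^2})\bar F_j+\frac cB\,\ell_j\,\kappa_{j+1}*F_j^2-C\ell_j\bar F_j^2 .$$

Define $\Pi_ju=d^{-2}\sum_{0\le i<d^2}H_{i\ell_j^2}(\kappa_{j+1}*u)$. Insert the last inequality into (5.1). The linear term becomes exactly $\Pi_jF_j$. Apply (5.2) and Lemma 5.2(b) to the quadratic terms. For some $\alpha=c/B\le1/B$, we obtain

$$F_{j+1}+C\ell_jF_{j+1}^2\ge\Pi_j\big(F_j+2\alpha\ell_jF_j^2\big).$$

Take $C_1$ so large that $C\ell_j\le\alpha\ell_{j+1}$, and put $\Psi_j=F_j+\alpha\ell_jF_j^2$. Then

$$\Psi_{j+1}\ge\Pi_j\big(\Psi_j+\alpha\ell_jF_j^2\big),\qquad j\le J. \tag{5.4}$$

*Telescoping.* Let $\psi$ be bounded with compact support. Put

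$$u_0=\kappa_0*(f\psi),\qquad u_{j+1}=\Pi_ju_j,\qquad I_j=\int u_j^2/\Psi_j .$$

For convolution $\Pi$ with a probability law, the Cauchy–Schwarz inequality gives $(\Pi u)^2\le\Pi(u^2/v)\,\Pi v$. Hence $I_0\le\int f\psi^2$. By (5.4),

$$I_{j+1}\le\int\frac{u_j^2}{\Psi_j+\alpha\ell_jF_j^2}\le I_j-\frac{\alpha\ell_j}6\int u_j^2 .$$

The last step uses $\alpha\ell_jF_j\le1$, which gives $\Psi_j\le2F_j$ and $\Psi_j+\alpha\ell_jF_j^2\le3F_j$. Summing over $j$,

$$\sum_{j\le J}\ell_j\int u_j^2\le CB\int f\psi^2 . \tag{5.5}$$

Now $u_j=\chi_j*(f\psi)$, where $\chi_j$ is a symmetric probability density with second moment at most $CL^2\ell_j^2$. So $\hat\chi_j(\omega)\ge1/2$ when $L\ell_j\|\omega\|\le c$. Use the largest such $j\le J$, or the term $1$ below if there is none. This gives

$$(\ell_J^{-2}+\|\omega\|^2)^{-1/2}\le CLd\Big(1+\sum_{j\le J}\ell_j\hat\chi_j(\omega)^2\Big).$$

Plancherel's theorem, (5.5) and $f\le1$ now give

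$$\langle f\psi,\Lambda_{\ell_J}^{-1}f\psi\rangle\le C_2BLd\int f\psi^2 .$$

Therefore $\|\Lambda_{\ell_J}^{-1/2}f^{1/2}\|^2\le C_2BLd$. The squared norm of the adjoint operator is $b(\ell_J)$. ∎

From now on $k\le2$. Set $C_*=C_2BLd$ and assume $b(r)>C_*$. Let $J$ be the least index with $\ell_J\ge r$. Lemma 5.3 gives $\beta_J>B$. **Choose $j$ to be the first level with $\ell_j\sup F_j>B$.** Then $\ell=\ell_j\le dr$ and $\beta_j=\ell\sup F_j$.

Choose $z_*$ with $F_j(z_*)\ge(e^2/8)\sup F_j$. If $\|z-z_*\|\le L\ell$, Lemma 5.2(a) gives $E_zR\ge\beta_j\ell/8$. By Lemma 5.2(d) and the Paley–Zygmund inequality,

$$P_z(R\ge B\ell/16)\ge\frac1{32K}=:3p . \tag{5.6}$$

We now pass to the units used for tests. We call the moving point $\theta+z_*$ the *mark*.

**Lemma 5.4.** The duration $\tau$ of $D_i(x)$ is at most $T_i$. Its probes of level $j$ are centred within $T_i$ of $x$. Moreover,

$$E_\varnothing\tau\le2,\qquad P_\varnothing(\text{accept})\le T_i^{-10\cdot2^i}.$$

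If $x$ is within $L$ of the mark at the start, then $P(\text{accept})\ge p$.

**Proof.** Take $B$ so large that $P(\xi_1\ge B/32)\le\min(p,T_0^{-10})$. Then the assertions hold for $i=0$, with $\tau=1$. By (5.6) the acceptance probability is at least $2p$.

For the induction step, put $T=T_i$ and $\gamma=10\cdot2^i$. The duration of $D_{i+1}$ is at most $4T^4+T\le T^5$. Its range is at most $2\rho T^2+T\le T^5$.

Under $P_\varnothing$, the runs of $D_i$ have independent, identically distributed durations and verdicts. By Hoeffding's inequality, $s\ge T^3$ runs take more than $4s$ periods with probability at most $e^{-8T}$. Hence, for large $T_0$ and all $i$,

$$P_\varnothing(D_{i+1}\text{ accepts})\le T^4e^{-8T}+(T^{4-\gamma})^{20}\le T^{-10\gamma}=T_{i+1}^{-2\gamma}.$$

The mean duration under $P_\varnothing$ increases by at most $T^{5-\gamma}\le T^{-5}$. These increments sum to less than $1$.

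Now let $x$ be within $L$ of the mark. Let $W_t$ be the displacement of the mark after $t$ periods. Put $n=\log_2T$ and $s_l=2^lT^3$. Divide the indices $s$ into the $n$ blocks $[s_l,2s_l)$, $0\le l<n$. Call block $l$ *calm* if

$$m_l:=s_l^{-1/2}\max_{t\le8s_l}\|W_t\|\le\rho .$$

With $s_{-1}=0$, put

$$\zeta_l=s_l^{-1/2}\max_{8s_{l-1}\le t\le8s_l}\|W_t-W_{8s_{l-1}}\|.$$

These variables are independent, and $Ee^{\zeta_l}\le C$. Also $m_l\le\sum_{l'\le l}2^{(l'-l)/2}\zeta_{l'}$, so $\sum m_l\le4\sum\zeta_l$. Fewer than $n/2$ blocks are therefore calm with probability at most $(Ce^{-\rho/8})^n$. This is at most $1/T$ for large $\rho$.

For each run that takes place, let $h_s$ be its conditional probability of acceptance, given everything before $U_s$ is drawn. Run $s$ starts by time $4s$. So in a calm block, the ball of radius $L$ about the mark lies inside the sampling ball. Since $k\le2$,

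$$h_s\ge p\Big(\frac L{2\rho\sqrt s}\Big)^k\ge\frac{pL^2}{4\rho^2s}. \tag{5.7}$$

For large $L$, each completed calm block contributes at least $4$ to $\sum h_s$.

The process $\exp(\frac12\sum h_s-\text{number of acceptances})$ is a supermartingale. Thus the probability that $\sum h_s\ge2n$ with fewer than $20$ acceptances is at most $e^{20-n}\le e^{20}/T$.

After an initial acceptance, $D_{i+1}$ can reject only by completing all its runs. Its rejection probability therefore exceeds that of $D_i(x)$ by at most $(1+e^{20})/T_i$. These losses sum to at most $p$ when $T_0$ is large. ∎

In the next lemma the constants may depend on $\rho,L,T_0,d$. They do not depend on $i$, $j$ or $f$.

**Lemma 5.5.** Run $D_i(x)$ from a position $\theta$ with $\|x-\theta\|=u>0$, and put $T=T_i$. Let $\Xi$ be the maximum of $\|X_t-x\|+\|\theta_t-\theta\|$ over its observations. Then

$$P(\Xi>v)\le CTe^{-cv/T}\qquad(v>0).$$

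Every event $A$ determined by the data and randomization of the test satisfies

$$P(A)\le P_\varnothing(A)+\Big(P_\varnothing(A)\big(e^{4a^2T/u^2}-1\big)\Big)^{1/2}+CTe^{-cu/T}. \tag{5.8}$$

Finally, $\|z_*\|\le C(1+a)$.

**Proof.** Within a probe of level $j$, an observation point differs from the centre by one random shift from each level $l\le j$. There are at most $d^{2(j-l+1)}$ shifts of level $l$, and their scale is $Ld^{l-j}$. For $v\ge1$, the probability that some shift of some level $l$ exceeds $v2^{l-j}$ is at most

$$\sum_{m\ge0}Cd^{2m+2}\exp\big(-v(d/2)^m/(2L)\big)\le Ce^{-cv}.$$

There are at most $T$ probes, centred within $T$ of $x$. The Gaussian maximal inequality for the walk now gives the bound on $\Xi$.

Set $f$ equal to zero at distances less than $u/2$ from the origin, keeping the same walk, noise and randomization. The run is unchanged unless $\Xi>u/2$.

For the modified function, M1 bounds the sum of the squared signals by $T\ell^2(2a/(u\ell))^2=4a^2T/u^2$. Given the walk and the randomization, the likelihood ratio with respect to $P_\varnothing$ therefore has second moment at most $e^{4a^2T/u^2}$. The Cauchy–Schwarz inequality gives (5.8).

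Apply (5.8) to $D_0$ centred at the mark. It accepts with probability at least $2p$, while its probability under $P_\varnothing$ is at most $p$. This forces $\|z_*\|\le C(1+a)$. ∎

**Proof of Theorem 5.1.** Condition on the past at the start of a trial with state $(x,s)$. Let $z$ be $x$ minus the mark, and put

$$y=\|z\|/\sqrt s,\qquad V(z,s)=s^2+\|z\|^6/s=s^2(1+y^6).$$

The trial lasts $\tau\le T=T_i$ periods, where $s^{1/100}<T\le s^{1/20}$. Let $W_\tau$ be the displacement of the mark during the trial. Then $E\|W_\tau\|^6\le CT^3$.

Call the trial *near* if $\|z+U_s\|\le s^{1/4}$, and *far* otherwise. It is near with probability at most $s^{-1/4}$.

For a far trial, (5.8) applies with $u\ge s^{1/4}/2$, provided $s_0$ is large in terms of $a$. Also $P_\varnothing(\text{accept})\le s^{-2^i/10}\le s^{-10}$ for large $s_0$. Apply (5.8) to acceptance and to the events $\{\tau>t\}$, $t<T$. We find that a far trial accepts with probability at most $s^{-4}$ and has mean duration at most $3$. Hence

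$$E\tau\le3+Ts^{-1/4}\le4. \tag{5.9}$$

Let $V^\circ=V(z-W_\tau,s+1)$ be the value obtained when the verdict is ignored. Optional stopping and (5.9) give

$$E\|z-W_\tau\|^6\le\|z\|^6+CE\sum_{t<\tau}\big(\|z-W_t\|^4+1\big)\le\|z\|^6+C\|z\|^4+CT^3 .$$

Therefore $EV^\circ-V\le s(C+Cy^4-y^6/2)$, with $C$ absolute. For large $\rho$ there is thus an absolute $C_3$ such that

$$EV^\circ-V\le-\tfrac14s(1+y^6)+C_3s\,1_{\{y\le\rho\}}. \tag{5.10}$$

Let $V'$ be the actual new value. If $s<2s_0$, then $V'=V^\circ$. Suppose now that $s\ge2s_0$.

On a near acceptance, $V'\le s^2/2+C\|W_\tau\|^6/s$, while $V^\circ\ge s^2$. If $y\le\rho$, a near acceptance has probability at least $pL^2/(4\rho^2s)$, as in (5.7). Take $L$ with $pL^2\ge8C_3\rho^2$. Near acceptances then contribute at most

$$-C_3s\,1_{\{y\le\rho\}}+CT^3/s$$

to $E(V'-V^\circ)$.

On a far acceptance, $V'\le C(V+\|W_\tau\|^6/s)$, where $C$ depends on $\rho$. These acceptances contribute at most $Cs^{-4}V+CT^3/s$.

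Combining these bounds with (5.10), we have in all cases, for large $s_0$,

$$EV'-V\le-\tfrac18s(1+y^6)+2C_3s_0 .$$

So the expected sum of $s(1+y^6)$ over the first $n$ trials is at most $16C_3s_0n+O(1)$.

Every observation in a trial satisfies

$$\|X_t-\theta_t\|\le\|z\|+2\rho\sqrt s+\|z_*\|+\Xi .$$

Lemma 5.5 gives $E\Xi^2\le CT^3$. With (5.9), the expected sum of the squared errors in a trial, divided by the number of observations per period, is at most

$$C(\|z\|^2+s+T^4)\le Cs(1+y^6).$$

The first $n$ periods lie within the first $n$ trials. The long-run mean square error is therefore at most $Cs_0$ in the present units. In the original normalized units it is at most $Cs_0\ell^2\le Cs_0d^2r^2$. ∎

**Corollary 5.6 (the line).** Let $k=1$ and let M1, G1, G2 hold. Then $\mathcal E<\infty$ for all $q$ and $\sigma$. If $A=\int f<\infty$, then for fixed $f$ and $q$,

$$\frac\pi3\le\liminf_{\sigma\to\infty}\frac{A\log\mathcal E}{q\sigma}\le\limsup_{\sigma\to\infty}\frac{A\log\mathcal E}{q\sigma}\le2\pi C_* .$$

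**Proof.** We can enforce M2 by adding independent Gaussian noise to the observations.

Here $\Phi=K_0/\pi$, with $K_0$ the modified Bessel function. It satisfies $K_0(t)\sim\log(1/t)$ as $t\to0$, and $0<-K_0'(t)\le1/t$. We have $b(r)=\|f^{1/2}\Lambda_r^{-1}f^{1/2}\|$. Testing with $f^{1/2}1_{[-u,u]}$ gives the lower bound below, and Schur's test gives the upper bound:

$$K_0(2u/r)\int_{-u}^uf\ \le\ \pi b(r)\ \le\ \sup_x\int K_0(|x-y|/r)f(y)\,dy\ \le\ AK_0(1/r)+2\sup f .$$

Thus $b=\infty$. If $A<\infty$, then $b(r)\sim(A/\pi)\log r$. Now apply Theorems 4.1 and 5.1. The constant in Theorem 5.1 stays bounded as $\sigma\to\infty$. ∎

**Corollary 5.7 (the plane).** Let $k=2$ and let M1, M2, G1, G2 hold. Then $0<b<\infty$. If $q\sigma<b/C_*$, then $\mathcal E<\infty$. If $q\sigma\ge6b$, then the error of every procedure tends to infinity in probability.

**Proof.** Kato's inequality states that $\int\psi^2/\|x\|\le C\langle\psi,\sqrt{-\Delta}\,\psi\rangle$ for $k\ge2$; see [8]. It gives $b\le Ca$. The rest follows from M1 and Theorems 4.1 and 5.1. ∎

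**Example.** Let $f$ equal $h\le\sigma$ on a rectangle of width $w$ and length $D\ge w$, and zero elsewhere. In the plane the kernel of $(-\Delta)^{-1/2}$ is $1/(2\pi\|x-y\|)$. So $b$ lies between the infimum and the supremum of $(-\Delta)^{-1/2}f$ on the rectangle. The critical value of $q\sigma$ is therefore of order

$$hw\log(2D/w).$$

Each dyadic scale between $w$ and $D$ contributes an amount of order $hw$, and the procedure collects them all.

## 6. THREE OR MORE DIMENSIONS

Theorem 4.1 still applies, but a negative eigenvalue no longer suffices. The well must also have a long tail.

**Theorem 6.1.** Let $k\ge3$ and let M1, G1, G2 hold. There are $c_k,C_k>0$, depending only on $k$, such that:

(i) If $\limsup_{\|x\|\to\infty}\|x\|f(x)<c_kq\sigma$, then for every procedure $\|X_n-\theta_n\|\to\infty$ with probability one.

(ii) If $\|x\|f(x)\to a_\infty>C_kq\sigma$ as $\|x\|\to\infty$, then $\mathcal E<\infty$.

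**Proof of (i).** Take any $r\ge1$ such that $f(x)\le c_k/\|x\|$ for $\|x\|>r$. Call time $n$ a *visit* if $\|X_n-\theta_n\|\le r$.

First replace $f$ by $f1_{\{\|x\|>r\}}$, and let $\theta_1$ be uniform on a large ball. Use $\mu,\nu,h,\lambda$ as in Section 4. Put

$$y_n=\|\mu_n\|_4,\qquad u_t=H_t\mu,\qquad w(x)=(1+\|x-X_n\|^2)^{-1}.$$

The heat equation gives

$$\delta:=\|\mu\|_4^4-\|\nu\|_4^4=\tfrac32\int_0^1\|\nabla(u_t^2)\|_2^2\,dt .$$

For $0<t\le1$, Jensen's inequality, the bound $H_{1-t}w\le Cw$ and Hardy's inequality give

$$\int\nu^4w\le C\int u_t^4w\le C\|\nabla(u_t^2)\|_2^2 .$$

Hence $\int\nu^4w\le C\delta$. Since $h^2\le2c_k^2w$, for small $c_k$ we get

$$E_\varnothing\|\nu\lambda\|_4^4=\int\nu^4e^{6h^2}\le\|\mu\|_4^4-\delta/2 . \tag{6.1}$$

Put $\gamma=8/(3k)<1$. The Sobolev and Hölder inequalities, with $\|u_t\|_1=1$, give

$$\|\nabla(u_t^2)\|_2^2\ge c\|u_t\|_{4k/(k-2)}^4\ge c\|u_t\|_4^{4+\gamma}.$$

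Thus $\delta\ge c\|\nu\|_4^{4+\gamma}$. Treating the case $\|\nu\|_4^4\le\frac12\|\mu\|_4^4$ separately, we find

$$\delta\ge c\,y_{n-1}^3\,\Theta(y_{n-1}),\qquad\Theta(y)=y^{1+\gamma}(1+y)^{-\gamma}.$$

The function $\Theta$ is convex. So (4.2) and (6.1) yield

$$Ey_n\le Ey_{n-1}-c\,\Theta(Ey_{n-1}).$$

By (4.2), $Ey_1\to0$ as the initial ball grows. Once $Ey_1\le1$, the recursion gives $Ey_n\le\min(Ey_1,Cn^{-1/\gamma})$. By Hölder's inequality, a visit at time $n$ has probability at most $Cr^{3k/4}Ey_n$.

Since $1/\gamma>1$, we can fix the initial ball so that every procedure has no visit with probability at least $1/2$. The same holds for the original $f$, because the two models agree until the first visit.

Return to the original problem. The law of one step of the walk dominates $\varepsilon$ times the uniform law on that ball, for some $\varepsilon>0$. Given the whole past at any time, there is therefore no further visit with probability at least $\varepsilon/2$. By Lévy's zero-one law, there are almost surely finitely many visits. Since $r$ may be arbitrarily large, (i) follows.

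**Proof of (ii).** Fix a finite $10^{-3}$-net $\mathcal N$ in the ball of radius $11$ about the origin. Let $\varepsilon>0$ be small. Take $r_0\ge\varepsilon^{-1/2}$ such that $\|x\|f(x)/a_\infty\in[0.99,1.01]$ for $\|x\|\ge r_0/100$.

The state is $(x,r)$, initially $(0,r_0)$. A stage observes each point of $x+r\mathcal N$ exactly $\lceil\varepsilon r^2\rceil$ times. If some point has sample mean at least $20a_\infty/r$, move $x$ to such a point and replace $r$ by $\max(r/2,r_0)$. Otherwise keep $x$ and double $r$.

Call a stage *good* if $\theta$ stays within $r/1000$ of its starting position, and all the noise means are below $a_\infty/r$ in absolute value. For any $\eta>0$, choosing $\varepsilon$ small and then $C_k$ large makes a stage good with probability at least $1-\eta$.

Let $z=x-\theta$ at the start of the stage, and let $V=r^4+\|z\|^6/r^2$. Two facts hold in a good stage.

- Points initially at distance at least $r/10$ from $\theta$ have sample mean below $12a_\infty/r$.
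- If $\|z\|\le10r$, some point is initially at a distance between $r/50$ and $r/30$. Its sample mean exceeds $27a_\infty/r$.

So either $x$ is moved and the new error is at most $r/9$, or $\|z\|>10r$ and $r$ is doubled. In both cases the new value satisfies $V'\le V/2+r_0^4$.

In every stage, $V'\le C(V+\|W\|^6/r^2)$, where $W$ is the displacement of $\theta$. By the Cauchy–Schwarz inequality, bad stages contribute at most $C\sqrt\eta\,V$ to $EV'$. For small $\eta$ we obtain

$$EV'\le\tfrac34V+r_0^4 .$$

Hence $EV$ is bounded along the stages. The expected sum of the squared errors in a stage is at most $Cr^2(r^2+\|z\|^2)\le CV$. The first $n$ observations lie within the first $n$ stages, so $\mathcal E<\infty$. ∎
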